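# Exact Limits of Noise Fitting for Universally Consistent Deep Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep convolutional neural networks with expansive convolution (eDCNNs) are known to be universally consistent when they are too small to fit noise. We determine exactly how far their empirical risk can be lowered before universal consistency is lost. With $m$ samples and $pm$ parameters, a strongly universally consistent eDCNN estimator can remove the $pm$ largest squared noise terms. No universally consistent estimator can always remove more, even with another semialgebraic architecture and unbounded weights. We also prove that eDCNNs memorize, per parameter, asymptotically one real label, two arbitrary bits or three random bits at arbitrary inputs. No semialgebraic architecture improves any of these constants.

## I. Introduction

Deep networks are often trained until their empirical risk is far below the noise level, whereas consistency proofs based on uniform convergence prevent this from happening. We study how much noise can be fitted while keeping a guarantee that holds for every distribution.

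Fix $2\le s\le d$, let $\mathcal X=[0,1]^d$ and put $\sigma(t)=\max\{t,0\}$. The expansive convolution of a filter $\vec w=(w_0,\dots,w_s)$ with $\vec v\in\mathbb R^{d'}$, extended by zeros, is
$$(\vec w*\vec v)_j=\sum_{i=0}^s w_iv_{j-i},\qquad j=1,\dots,d'+s.$$
An eDCNN of depth $L$ is given by $\vec h_0(x)=x$ and
$$\vec h_k(x)=\sigma(\vec w_k*\vec h_{k-1}(x)+\vec b_k),\qquad k=1,\dots,L,$$
with thresholds $\vec b_k\in\mathbb R^{d+ks}$. Let $\mathcal H_{L,s}$ be the set of all functions $c\cdot\vec h_L$. Its number of parameters is
$$n_{L,s}=(s+1)L+d+Ls+\sum_{k=1}^L(d+ks)=\tfrac s2L^2+O(L).$$

Zhou [19] proved that eDCNNs are universal approximators. Lin, Wang, Wang and Zhou [7] proved that truncated empirical risk minimization (ERM) on $\mathcal H_{L,s}$ is strongly universally consistent for $L=m^\alpha$, $0<\alpha<1/3$, with no bound on the weights. Their experiments suggest that eDCNNs match hybrid networks containing fully connected layers. Learning rates for related networks were obtained later; see [17] and its references.

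Much larger networks can interpolate and still learn. Zhou and Huo [21] proved this for convolutional networks with shared thresholds and down-sampling, at a depth superlinear in $m$. Mücke and Steinwart [10] and Lin, Wang and Zhou [8] treated fully connected networks of width linear in $m$. Kohler and Krzyżak [6] gave a negative result in which the distribution depends on $m$. Memorization bounds for fully connected networks appear in [18], and bounds depending on the separation of the inputs appear in [4], [13], [15], [16]. Sontag [14] showed that shattering all sets of $m$ points requires at least $(m-1)/2$ parameters.

These results do not say how much noise a consistent network of a given size can fit. We answer this with exact constants by comparing networks with step functions. On suitable inputs, every architecture with $P$ parameters reduces to step functions with $P$ knots. On all inputs, an eDCNN realizes step functions with nearly one knot per parameter. The second fact uses a particular feature of the space in [7]: almost all its parameters are thresholds, and we make almost every threshold store an independent real number.

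## II. Noise Fitting of Universally Consistent eDCNN

Let $D=\{(x_i,y_i)\}_{i=1}^m$ consist of the first $m$ terms of an i.i.d. sequence with law $\rho$ on $\mathcal X\times\mathbb R$. We always assume $\mathbf Ey^2<\infty$. Write $\rho_X$ for the marginal, $f_\rho(x)=\mathbf E[y|x]$, and
$$\mathcal E(f)=\mathbf E(f(x)-y)^2,\qquad \mathcal E_D(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2.$$
Then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2$, with the norm of $L^2(\rho_X)$. Let $\pi_M$ denote truncation to $[-M,M]$. Estimators $f_m$ are *strongly universally consistent* if $\|f_m-f_\rho\|\to0$ almost surely for every $\rho$.

**Definition 1.** A *model with $P$ parameters* is a class $\{F(\theta,\cdot):\theta\in\mathbb R^P\}$, where $F:\mathbb R^P\times\mathcal X\to\mathbb R$ is semialgebraic.

This covers every feedforward architecture with piecewise polynomial activations. Fully connected layers, multiple channels, max-pooling, skip connections and weight sharing are all allowed.

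**Definition 2.** Let $q_\rho$ be the quantile function of $(y-f_\rho(x))^2$. For $p\in[0,\infty]$, the *trimmed noise level* is
$$\mathcal T_p(\rho)=\int_0^{(1-p)_+}q_\rho(u)\,du.$$

This is the population form of the least trimmed squares criterion [12]. It decreases from $\mathcal T_0=\mathcal E(f_\rho)$ to $\mathcal T_1=0$. Our main theorem identifies it as the limit of consistent noise fitting.

**Theorem 1.** *Let $p\in[0,\infty]$.*

*(a) Suppose that $L_m\to\infty$, $n_{L_m,s}/m\to p$, $M_m\to\infty$ and $M_m^2\log m/m\to0$. There are estimators $f_m\in\mathcal H_{L_m,s}$ such that $\pi_{M_m}f_m$ is strongly universally consistent and*
$$\lim_{m\to\infty}\mathcal E_D(f_m)=\mathcal T_p(\rho)\quad\text{almost surely}$$
*whenever $\rho_X$ has no atoms. If $p>1$, then $f_m$ minimizes $\mathcal E_D$ over $\mathcal H_{L_m,s}$ for all large $m$ and every $D$.*

*(b) Let $\mathcal F_m$ be any models with $P_m$ parameters, where $P_m/m\to p$. There is an atomless distribution $\mu$ on $\mathcal X$ such that, for every $\rho$ with $\rho_X=\mu$, the following holds almost surely. Every sequence $f_m\in\mathcal F_m$ with $\|\pi_{M_m}f_m-f_\rho\|\to0$ for some $M_m\to\infty$ satisfies*
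$$\limsup_{m\to\infty}\mathcal E_D(f_m)\ge\mathcal T_p(\rho).$$
*The choice $M_m=\infty$ is allowed.*

The proof is in Appendix A. The assumptions of [7] force $p=0$, the endpoint at which no noise is fitted. Theorem 1 gives the whole curve. In (b), one marginal works for all conditional laws of $y$, and $f_m$ may even be chosen with knowledge of $\rho$.

For ERM at depth $L_m=\lceil c\sqrt m\rceil$, the critical constant is $c=\sqrt{2/s}$. Above it, (a) supplies a universally consistent minimizer. Below it we have $0<p<1$, and uniform random signs as labels give $\mathcal T_p=1-p$. Lemma 6, with a knot at every second input, fits a fraction $\min\{1,2p\}-o(1)$ of these labels and outputs zero at the rest. Thus minimizers have empirical risk at most $(1-2p)_++o(1)$, and by (b) none is consistent on $\mu$.

The optimality here concerns guarantees valid for all marginals. The measure $\mu$ is singular, and well separated inputs can be memorized with fewer parameters [15]. Our estimator may have very large weights, and we make no claim that gradient methods find it.

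## III. Examples and Comparisons

### A. Two noise models

The simulations in [7] use Gaussian noise. Let $Z$ be standard normal with density $\varphi$, and let $\mathbf P(|Z|>z)=p$. Integration by parts gives $\mathcal T_p/\mathcal T_0=1-p-2z\varphi(z)$. For random signs the ratio is $1-p$. These formulas give the following values of $\mathcal T_p/\mathcal T_0$.

| Parameters per sample $p$ | 0.01 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|
| Gaussian noise | 0.92 | 0.56 | 0.28 | 0.07 | 0 |
| Random signs | 0.99 | 0.90 | 0.75 | 0.50 | 0 |

### B. Comparison with hybrid networks

The optimality of eDCNNs persists when some excess risk is allowed. Fix a bounded centered noise variable $\varepsilon$ independent of $x$, and let $y=f_\rho(x)+\varepsilon$. Say that classes $\mathcal F_m$ *guarantee* $(a,b)$ if the following holds for every atomless $\rho_X$, every $f_\rho\in L^2(\rho_X)$ and every $\eta>0$. With probability tending to one, some $f\in\mathcal F_m$ satisfies
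$$\mathcal E_D(f)\le a+\eta,\qquad \|f-f_\rho\|^2\le b+\eta.$$

**Theorem 2.** *Suppose that some models with $P_m\to\infty$ parameters guarantee $(a,b)$. If $\liminf_m n_{L_m,s}/P_m>1$, then the classes $\mathcal H_{L_m,s}$ guarantee $(a,b)$.*

In this sense, fully connected layers cannot save even a constant fraction of the parameters. This is a rigorous counterpart of the empirical comparison in [7].

The same holds for memorization. For $j=1,2,3$, let $C_j(\mathcal F)$ be the largest $m$ such that, at every set of $m$ distinct inputs, $\mathcal F$ realizes respectively

1. all real label vectors;
2. all sign patterns;
3. at least half of the sign patterns.

We take the sign of zero to be $+1$. The third notion follows Cover [3], who found two bits per weight for perceptrons on inputs in general position.

**Theorem 3.** *For $j=1,2,3$, every model with $P$ parameters satisfies $C_j\le(j+o(1))P$, uniformly as $P\to\infty$. Moreover,*
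$$\lim_{L\to\infty}\frac{C_j(\mathcal H_{L,s})}{n_{L,s}}=j.$$

The upper bound for $j=1$ is a standard dimension count, and that for $j=2$ is due to Sontag [14]. Our contributions are the third upper bound and all three matching constructions. Theorems 2 and 3 are proved in Appendix B.

## Appendix

### A. Proof of Theorem 1

The proof has three parts: a capacity estimate for arbitrary models, the realization of step functions by eDCNNs, and the statistical argument.

#### 1) Capacity estimate

We use the following facts about semialgebraic sets [1, Chap. 2].

- They are closed under first-order definitions.
- Those in $\mathbb R$ are finite unions of points and intervals.
- Semialgebraic maps do not increase dimension, and finite-to-one ones preserve it.
- A set of dimension less than $n$ in $\mathbb R^n$ lies in the zero set of a nonzero polynomial.

The next lemma is a finite form of a principle from model theory, namely that $P$ real parameters cut an indiscernible sequence in at most $P$ places (compare [5]). Our direct proof combines dimension counting as in [14] with rapidly separated scales as in [2].

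**Lemma 1.** *Let $G:\mathbb R^P\times[0,1]\to\mathbb R$ be semialgebraic with finitely many values. Let $J_1,\dots,J_N\subset[0,1]$ be nondegenerate closed intervals, any two of which are equal or disjoint. There are disjoint nondegenerate closed intervals $B_j\subset J_j$ with the following property. For every $\theta$ there is a set $K$ of at most $P$ indices such that $G(\theta,\cdot)$ is constant*

- *on $B_j$, if $j\notin K$;*
- *on $B_j\cup B_{j+1}$, if $j,j+1\notin K$ and $J_j=J_{j+1}$.*

*Proof.* Let $c_j$ be the left endpoint of $J_j$. Let $\Gamma_\theta$ be the finite set of $z>0$ such that some $c_j+z$ is a discontinuity of $G(\theta,\cdot)$. The set
$$\{(\theta,z_0,\dots,z_P):z_0,\dots,z_P\in\Gamma_\theta\}$$
is semialgebraic with finite fibers over $\mathbb R^P$. Its projection to $\mathbb R^{P+1}$ therefore has dimension at most $P$. Hence one nonzero polynomial $\Pi$, of some degree $e$, vanishes on $\Gamma_\theta^{P+1}$ for every $\theta$.

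We claim that for all large $A$,
$$0<z_0\le1/A,\quad 0<z_{i+1}\le z_i^A\ \ (0\le i<P)\quad\Longrightarrow\quad\Pi(z)\ne0.\tag{1}$$
Take the monomial $z^\alpha$ of $\Pi$ for which $(\alpha_P,\dots,\alpha_0)$ is lexicographically least. For any other monomial $z^\beta$, let $i$ be the largest index at which the exponents differ, so that $\beta_i>\alpha_i$. The ratio $z^\beta/z^\alpha$ is at most $z_0$ if $i=0$, and at most $z_iz_{i-1}^{-e}$ otherwise. Both bounds are at most $1/A$ when $A\ge e+1$. Thus $z^\alpha$ dominates for large $A$, proving (1).

Increase $A$ so that $1/A$ is smaller than the length of every $J_j$. Put $\zeta(v)=A^{-A^v}$, so that $\zeta(v+1)=\zeta(v)^A$, and define
$$B_j=c_j+\zeta([3j,3j+1]).$$
By (1), the set $\{v\ge0:\zeta(v)\in\Gamma_\theta\}$ contains no $P+1$ points at mutual distances at least one. It is therefore covered by at most $P$ intervals of length one. Each lies in $(3j-2,3j+3)$ for some integer $j$. Choose one such $j$ for each interval to form $K$.

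If $j\notin K$, the cover misses $[3j,3j+1]$. If also $j+1\notin K$, it misses $[3j,3j+4]$. On the image of such an interval under $c_j+\zeta$, the function $G(\theta,\cdot)$ is continuous and hence constant. ∎

Call $((j-1)/N,j/N]$, $1\le j\le N$, the *$N$-cells*.

**Lemma 2.** *Let $\mathcal F_m$ be models with $P_m\to\infty$ parameters, and let $I\subset\mathbb N$ be infinite. There are a Borel injection $\chi:(0,1]\to\mathcal X$, an infinite $I'\subset I$, and integers $N_m\ge m^3P_m$ with the following property. For $m\in I'$ and $f\in\mathcal F_m$, one can delete at most $P_m+\sqrt{P_m}$ of the $N_m$-cells so that $\pi_mf\circ\chi$ varies by at most $1/m$ on each component of the remainder.*

*Proof.* We attach disjoint closed intervals to successively finer cells, starting with $[0,1]$ for the single 1-cell.

Given intervals for the $N'$-cells, choose $m\in I$ larger than all previous choices and with $\sqrt{P_m}\ge N'$. Put $N_m=N'm^3P_m$. Let $J_j$ be the interval attached to the old cell containing the $j$th new cell. If $F_m$ defines $\mathcal F_m$, apply Lemma 1 to
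$$G(\theta,v)=\lfloor m\,\pi_mF_m(\theta,(v,0,\dots,0))\rfloor.$$
Shrink $B_j$ to length at most $1/m$ and attach it to the $j$th new cell.

Let $I'$ be the set of chosen $m$. Define $\chi(u)=(v,0,\dots,0)$, where $v$ is the common point of the intervals attached to the cells containing $u$. This map is Borel. It is injective because distinct points eventually lie in different cells. For given $f$, delete the cells indexed by $K$ and the last new cell in each old cell. Lemma 1 gives the conclusion. ∎

#### 2) Realization of step functions

Say that a layer *carries* a vector $u$ of continuous functions on $\mathcal X$ if its output differs from $u$ by a constant vector. We identify a filter with the polynomial $W(z)=\sum_iW_iz^i$. The next two lemmas adapt the factorization method of [19], [20].

**Lemma 3.** *Suppose that layer $k$ carries $u$, and let $W$ have degree at most $S$, where $S\ge1$. For each $j\le d+ks+S$, choose a number $\beta_j$ and one of*
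$$0,\qquad (W*u)_j+\beta_j,\qquad \sigma((W*u)_j+\beta_j).$$
*After $S$ further layers the network can carry the chosen vector, padded with zeros. If $S\le s$, one layer suffices. Moreover, every linear combination of the entries of $u$ belongs to $\mathcal H_{L,s}$ for all $L>k$.*

*Proof.* For $S\le s$, the new thresholds absorb the old constants. Since $\mathcal X$ is compact, a very negative threshold gives the first choice and a very positive one gives the second. The third is immediate.

In general, factor $W$ into $S$ real polynomials of degree at most two, and make the second choice in all intermediate layers. For the last assertion, append identity filters and use a new neuron with constant output one to cancel the additive constant. ∎

**Lemma 4.** *Let $q\ge2$. Suppose that a layer carries vectors $u^l\in\mathbb R^q$ in consecutive positions starting at $o_l$, where $o_{l+1}-o_l\ge4q^2$, and carries zero elsewhere. For any $q\times q$ matrix $A$, at most $2q^2$ layers replace every $u^l$ by $Au^l+\beta^l$, shifted by $q^2$ positions. The vectors $\beta^l$ are arbitrary, and $\sigma$ may be applied to any chosen coordinates.*

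*Proof.* Index coordinates from zero. Apply $\sum_{j<q}z^{j(q-1)}$ and retain only the positions $o_l+jq$, which now carry $u^l_j$. Then apply $\sum_{i,j<q}A_{ij}z^{q^2+i-jq}$ and retain the positions $o_l+q^2+i$, which carry $(Au^l)_i$. The spacing prevents interaction between different $l$. ∎

The key observation is that a convolution with positive coefficients can produce one freely placed breakpoint for almost every neuron.

**Lemma 5.** *Let $V,H\ge1$ and $n=VH$. Consider neurons $[a,b]$ with $0\le a\le V$ and $0\le b\le H$, where $[0,0]$ outputs $t\in\mathbb R$. Every other neuron receives the sum of the outputs of the existing neurons among*
$$[a-e,\,b-1+e],\qquad 0\le e\le s.$$
*It either passes this sum on, or adds a threshold and applies $\sigma$.*

*There are integers $1\le\alpha_0<\dots<\alpha_n\le(s+1)^{V+H}$ such that, for any $v_1<\dots<v_n$, the neuron $[V,H]$ can output a continuous piecewise linear function with breakpoints $v_1,\dots,v_n$ and successive slopes $\alpha_0,\dots,\alpha_n$.*

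*Proof.* Call the neurons with $b=0$ or $a=V$ *permanent*, and let them pass on their inputs. Number the other $n$ neurons by decreasing $a$ and, for equal $a$, by increasing $b$.

Proceeding by increasing $a+b$, let the neuron numbered $j$ turn its input $\phi(t)$ into $\sigma(\phi(t)-\phi(v_j))$. By induction, all inputs are continuous and nondecreasing. This neuron therefore outputs zero for $t\le v_j$ and $\phi(t)-\phi(v_j)$ for $t\ge v_j$.

It follows that, after exactly $j$ breakpoints, the slope at $[V,H]$ is the number $\alpha_j$ of paths from $[0,0]$ to $[V,H]$ through neurons that are permanent or numbered at most $j$. Clearly $1\le\alpha_j\le(s+1)^{V+H}$. If $[a,b]$ has number $j$, it lies on the path with straight segments
$$[0,0]\to[a,0]\to[a,b]\to[V,b]\to[V,H].$$
All other neurons on this path are permanent or have smaller numbers. Hence $\alpha_j>\alpha_{j-1}$. ∎

A *step function* is a function on $\mathbb R$ that is constant on each component of the complement of a finite set of *knots*. Its values at the knots are arbitrary. A *shallow net with $r$ neurons* is a function $\sum_{j\le r}c_j\sigma(a_j\cdot x+b_j)$.

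**Lemma 6.** *Fix $\nu\in\mathbb N$ and $\gamma\in(0,1)$. The following holds for all $L\ge L_0(d,s,\nu,\gamma)$. Let $\psi$ be a step function with at most $(1-\gamma)n_{L,s}$ knots, at most $\nu$ values off its knots, and $|\psi|\le R$. Let $g$ be a shallow net with at most $\sqrt L$ neurons, let $\xi\in\mathbb R^d$, and let $\omega>0$. Then $\mathcal H_{L,s}$ contains a function*
$$g(x)+\Psi(\xi\cdot x)$$
*such that, on $\xi\cdot\mathcal X$, we have $|\Psi|\le2R$, and $\Psi(t)=\psi(t)$ whenever $t$ is a knot or has distance at least $\omega$ from all knots.*

*Proof.* Fix $k\ge2$ with $(1-\gamma)k/(k-1)<1$. Put $t=\xi\cdot x$ and
$$J=\lceil\sqrt L\rceil,\qquad Q=sJ,\qquad V=Q-s-1,\qquad T=L-\lceil L^{2/3}\rceil.$$

*Step 1: the layout.* Apply Lemma 4 repeatedly with $d+2$ coordinates, holding $x$, one neuron of $g$, and a running sum. After $O(\sqrt L)$ layers the network carries only $g$ and $t$, in adjacent positions. The filter $1+z^{kQ-V-1}$ separates them. Renumber positions so that $t$ is at $0$ and $g$ is at $V-kQ$, and call this layer time $0$.

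For the next $T$ layers use the filter $1+z+\dots+z^s$. Write $(\tau,j)$ for the neuron at time $\tau$ and position $j$. Keep $g$ at its position, and carry $t$ along the diagonal $(\tau,s\tau)$, $\tau<T$.

*Lane* $l\ge0$ consists of positions $lQ,\dots,lQ+V$, so consecutive lanes are separated by $s$ positions. *Unit* $i\ge0$ consists of lanes $ik,\dots,ik+k-1$. Put
$$T_i=(i+1)kJ,\qquad H_i=T-T_i-V,$$
and use only the units with $H_i\ge1$. In lane $l$ of unit $i$, carry $t$ from the diagonal through $(\tau,lQ)$, $lJ\le\tau\le T_i$. Then place the array of Lemma 5 at
$$[a,b]=(T_i+a+b,\ lQ+a),\qquad 0\le a\le V,\quad 0\le b\le H_i.$$
Set all other neurons to zero.

Signals move right by between $0$ and $s$ positions per layer, so different lanes do not interact. From time $T_i$ on, the diagonal is to the right of unit $i$ and cannot affect it. Each array therefore has exactly the connections in Lemma 5. At time $T$, position $lQ+V$ can carry any convex piecewise linear function of $t$ with the slopes of that lemma. These slopes are the same for all $k$ lanes of a unit.

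Now apply $\sum_{e<k}z^{e(Q-1)}$ and retain the positions
$$V+ikQ+(k-1)(Q-1)+e,\qquad 0\le e<k.$$
Since $Q\ge k$, reduction modulo $Q$ shows that such a position receives only the output of lane $ik+e$. For $i=-1$ we obtain $(g,0,\dots,0)$. The resulting vectors are spaced $kQ$ apart. By Lemma 4, we can apply to all of them a common ReLU network whose size depends only on $k$, retaining also the first input so that $g$ is kept. The total depth is $T+O(\sqrt L)<L$.

*Step 2: one unit produces a periodic step function.* Consider unit $i$ and let $n=VH_i$. Let $\psi'$ be a step function bounded by $R$, with knots $t_1<\dots<t_{kn+k-1}$, whose value on $(t_j,t_{j+1})$ is $u_{j\bmod k}$. Here $t_0=-\infty$ and $t_{kn+k}=\infty$.

Put $\lambda=(s+1)^{-T}/k$ and
$$\beta_{jk+e}=(1+e\lambda)\alpha_j,\qquad 0\le j\le n,\quad 0\le e<k.$$
These numbers increase strictly, because the $\alpha_j$ are integers and $e\lambda\alpha_j<1$. Choose $r_j\in[1,2]$ with $R(3-2r_j)=\psi'(t_j)$. For $\kappa>0$, define lines by
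$$\ell_0(t)=\beta_0t,\qquad \ell_j(t)-\ell_{j-1}(t)=(\beta_j-\beta_{j-1})(t-t_j)+\kappa r_j.$$
At $\kappa=0$, the line $\ell_j$ is the unique highest line on $(t_j,t_{j+1})$. Consequently, for all small $\kappa>0$:

- each line is the unique highest one somewhere;
- at $t_j$, the two highest lines are $\ell_j$ and $\ell_{j-1}$, and the first exceeds the second by $\kappa r_j$;
- at points of $(t_j,t_{j+1})$ at distance at least $\omega$ from the knots, $\ell_j$ exceeds every other line by at least $3\kappa$.

Let $F_e=\max\{\ell_j:j\equiv e\bmod k\}$. The function $F_e/(1+e\lambda)$ is convex with slopes exactly $\alpha_0,\dots,\alpha_n$, so the $e$th lane can carry it. Let the common network of Step 1 compute
$$Z_e=F_e-\max_{e'\ne e}F_{e'}\qquad\text{and}\qquad\sigma(Z_e-j\kappa),\quad j=0,1,2,3.$$
Its weights do not depend on the unit.

Let $\phi_e$ interpolate linearly the points $(0,0),(1,R),(2,-R),(3,u_e)$, and extend it by constants on both sides. The outer weights can form
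$$\Psi'=\sum_{e<k}\phi_e(Z_e/\kappa).$$
At most one $Z_e$ is positive, so $|\Psi'|\le R$. By the properties listed above, $\Psi'=\psi'$ at the knots and at distance at least $\omega$ from them.

*Step 3: reduction to periodic step functions.* We group short pieces by their patterns, as in Lupanov's circuit synthesis [9].

Add one auxiliary knot far to the left of $\xi\cdot\mathcal X$ and between $1$ and $k-1$ far to the right, so that the knots are $a_0<\dots<a_{q(k-1)}$. On $\xi\cdot\mathcal X$, the function $\psi$ is the sum of the $q$ *blocks*
$$\psi\cdot\mathbf 1_{(a_{(j-1)(k-1)},\,a_{j(k-1)}]},\qquad j=1,\dots,q,$$
where $q\le(1-\gamma)n_{L,s}/(k-1)+1$. Each block has $k$ knots. Group the blocks by the parity of $j$ and by their list of $k-1$ interval values. There are at most $2\nu^{k-1}$ groups.

Blocks in one group occupy disjoint closed intervals. After adding further knots far to the right, a sum of at most $VH_i$ of them agrees on $\xi\cdot\mathcal X$ with a function $\psi'$ of Step 2, with $u_0=0$. The total number of blocks that the units can hold is
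$$\sum_iVH_i\ge\frac{V(T-V-kJ)^2}{2kJ}=(1-o(1))\frac{n_{L,s}}k.$$
Filling the units one group at a time wastes at most $2\nu^{k-1}VT=O(L^{3/2})$ places. By the choice of $k$, all blocks fit when $L$ is large.

Let $\Psi$ be the sum of the outputs of the units used. We may assume that $\omega$ is less than half the least distance between distinct knots. The required equalities then follow from Step 2. Within distance $\omega$ of a knot, only the at most two units using that knot have nonzero output. Hence $|\Psi|\le2R$. ∎

#### 3) Universal consistency

Our estimator adds thin spikes to a consistent estimator, an idea used in [8], [10], [21]. As in [10], their width is tied to the smallest coordinate gap. Let $\Delta$ be the minimum of $1$ and all positive numbers $|x_i^{(l)}-x_j^{(l)}|$, where $i,j\le m$ and $l\le d$. Let $A_m$ be the set of points whose addition to the sample would decrease $\Delta$.

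**Lemma 7.** *For every $\rho_X$, almost surely $\rho_X(A_m)\le8\log m/m$ for all large $m$.*

*Proof.* Fix $m+k$ points. Call a set $S$ of $k$ indices *special* if adding any one of its points to those indexed by $S^c$ decreases $\Delta$. For every index set with $\Delta<1$, fix a pair attaining $\Delta$.

If $S$ is special and $\emptyset\ne S'\subset S$, the pair fixed for $S^c\cup S'$ meets $S'$. Thus $S$ can be obtained by starting with all indices and removing, $k$ times, one member of the current pair. There are therefore at most $2^k$ special sets. By exchangeability,
$$\mathbf E\,\rho_X(A_m)^k\le 2^k\binom{m+k}k^{-1}\le k!\,(2/m)^k.$$
Hence $\mathbf E\exp(m\rho_X(A_m)/4)\le2$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

**Lemma 8.** *If $L_m\to\infty$, there are estimators $\hat g_m$, each a shallow net with at most $\sqrt{L_m}$ neurons, such that for every $\rho$, almost surely,*
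$$\|\hat g_m-f_\rho\|\to0,\qquad\frac1m\sum_{i=1}^m(\hat g_m(x_i)-f_\rho(x_i))^2\to0.$$

*Proof.* Shallow nets are dense in $C(\mathcal X)$ [11]. Fix a dense sequence $g_1=0,g_2,\dots$ of them. Let $\mathcal G_m$ contain those $g_j$, $j\le m$, with at most $\sqrt{L_m}$ neurons and $|g_j|\le\log m$. Let $\hat g_m$ minimize $\sum_i(g(x_i)-\pi_{\log m}y_i)^2$ over $\mathcal G_m$.

Consider the functions $(g-\pi_{\log m}y)^2$ and $(g-\pi_{\log m}f_\rho)^2$. By Hoeffding's inequality, a union bound and Borel–Cantelli, their empirical and true means differ by $o(1)$, uniformly over $\mathcal G_m$, almost surely.

Since $\pi_{\log m}y\to y$ in $L^2$, we get $\limsup_m\mathcal E(\hat g_m)\le\mathcal E(g_j)$ for every $j$. Density gives the first limit. The second follows because both the true and the empirical mean of $(f_\rho-\pi_{\log m}f_\rho)^2$ tend to zero, the latter by the strong law and monotonicity in the truncation level. ∎

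Let $q_m$ be the empirical quantile function of the numbers $(y_i-f_\rho(x_i))^2$. By the strong law, almost surely $q_m\to q_\rho$ almost everywhere and $\int q_m\to\int q_\rho$. Scheffé's lemma gives
$$q_m\to q_\rho\quad\text{in }L^1(0,1),\quad\text{almost surely}.\tag{2}$$

*Proof of Theorem 1(a).* Take $\nu=1$ in Lemma 6 and let $\gamma\to0$ slowly. This gives integers $k_m=(1+o(1))n_{L_m,s}$ such that, for large $m$, its conclusion holds at depth $L_m$ with $k_m$ knots. For smaller $m$ put $f_m=0$.

For a sampled input $a$, let $\bar y_m(a)$ be the average of its labels. Select the $k_m$ distinct inputs with the largest values of $|\bar y_m(a)-\hat g_m(a)|$, or all inputs if there are fewer. Put
$$\delta=\Delta/4,\qquad\xi=(1,\delta,\dots,\delta^{d-1}),\qquad\omega=\delta^d.$$
Suppose that $x\notin A_m$ and $x\ne x_i$, and let $l$ be their first differing coordinate. Then
$$|\xi\cdot(x-x_i)|\ge\delta^{l-1}\Big(\Delta-\frac{\delta}{1-\delta}\Big)>\omega.$$
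No sampled input lies in $A_m$, so $\xi$ separates the distinct inputs.

Let $\psi(\xi\cdot a)=\bar y_m(a)-\hat g_m(a)$ at selected inputs, and let $\psi$ vanish elsewhere. Lemma 6 with $g=\hat g_m$ defines $f_m$. This can be done measurably, by breaking ties by index and taking the first admissible dyadic $\kappa$. Outside $A_m$,
$$f_m(x)=\begin{cases}\bar y_m(x),&x\text{ is selected},\\ \hat g_m(x),&\text{otherwise}.\end{cases}\tag{3}$$
Therefore
$$\|\pi_{M_m}f_m-\pi_{M_m}f_\rho\|^2\le4M_m^2\rho_X(A_m)+\|\hat g_m-f_\rho\|^2+\sum_{a\text{ sampled}}\rho_X(\{a\})(\bar y_m(a)-f_\rho(a))^2.$$
The first two terms tend to zero by Lemmas 7 and 8.

The labels observed at an atom $a$ are i.i.d., so each summand in the last term tends to zero almost surely. Doob's $L^2$ inequality for the reversed martingale of averages gives
$$\mathbf E\sup_m(\bar y_m(a)-f_\rho(a))^2\le4\operatorname{Var}(y|a).$$
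These suprema are thus almost surely summable against $\rho_X(\{a\})$, and the last term tends to zero by dominated convergence. Since $\pi_{M_m}f_\rho\to f_\rho$ in $L^2$, strong universal consistency follows.

If $\rho_X$ is atomless, the inputs are almost surely distinct. By (3), $\sqrt{m\mathcal E_D(f_m)}$ is then the Euclidean distance from $(y_i-\hat g_m(x_i))_i$ to the vectors with at most $k_m$ nonzero entries. By Lemma 8, replacing $\hat g_m$ with $f_\rho$ changes this distance by $o(\sqrt m)$. Now (2) yields $\mathcal E_D(f_m)\to\mathcal T_p(\rho)$.

Finally, if $p>1$, then eventually $k_m\ge m$. In that case (3) minimizes $\mathcal E_D$ among all functions. ∎

*Proof of Theorem 1(b).* We may assume $p<1$ and, by adding $o(m)$ unused parameters, $P_m\to\infty$. Apply Lemma 2 with $I=\mathbb N$, and let $\mu$ be the image of the uniform law under $\chi$. It is atomless because $\chi$ is injective. Write $x_i=\chi(u_i)$ with independent uniform $u_i$.

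Fix a rational $\delta\in(0,1)$. Choose $M$ with $\mu(|f_\rho|\ge M-3)\le\delta$, and a continuous $h$ on $[0,1]$ with $\|\pi_Mf_\rho\circ\chi-h\|_{L^1}<\delta^3$. Any sequence $f_m$ as in the theorem eventually satisfies
$$\|\pi_Mf_m\circ\chi-h\|_{L^1}<\delta^3.\tag{4}$$
Let $m\in I'$ be large, and put $W_i=[u_i-\delta/m,u_i+\delta/m]\cap(0,1]$. We discard indices in four rounds.

1. Discard $i$ if another $u_j$ is within $4\delta/m$ of $u_i$. The expected number is at most $8\delta m$, and moving one point changes the number by at most six. By McDiarmid's inequality, almost surely it is eventually at most $9\delta m$.

2. Discard $i$ if $W_i$ meets a cell deleted for $f_m$. The windows left after the first round are more than $2\delta/m>1/N_m$ apart. Each deleted cell therefore costs at most one index, for a total of at most $P_m+\sqrt{P_m}$.

3. Discard $i$ if $|\pi_Mf_m(x_i)-h(u_i)|>2\delta$. By Lemma 2 and the uniform continuity of $h$, we then have $|\pi_Mf_m\circ\chi-h|\ge\delta$ throughout $W_i$. These windows are disjoint and have length at least $\delta/m$. By (4), at most $\delta m$ indices are lost.

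4. Discard $i$ if $|h(u_i)-\pi_Mf_\rho(x_i)|>\delta$ or $|f_\rho(x_i)|\ge M-3$. This event has probability at most $\delta^2+\delta$, so almost surely it eventually costs at most $3\delta m$ indices.

At least $(1-p-14\delta)m$ indices remain. At each of them, $|\pi_Mf_m(x_i)-f_\rho(x_i)|\le3\delta$ and $|f_\rho(x_i)|<M-3$. The truncation is therefore inactive, and $|f_m(x_i)-f_\rho(x_i)|\le3\delta$. It follows that
$$\sqrt{\mathcal E_D(f_m)}\ge\Big(\int_0^{(1-p-14\delta)_+}q_m(u)\,du\Big)^{1/2}-3\delta.$$
None of the exceptional null sets depends on the sequence $f_m$. Let $m\to\infty$ in $I'$, use (2), and then let $\delta\to0$. ∎

### B. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Choose $M\ge1$ with $|\varepsilon|\le M$. Fix $\eta>0$ and a finite $\eta/(16M)$-net $\Lambda\subset[-M,M]$. For independent uniform $u_i$ and noise terms $\varepsilon_i$, let $S_m$ be the event that some $\Lambda$-valued step function $\psi$ with at most $P_m+\sqrt{P_m}$ knots satisfies
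$$\frac1m\sum_{i=1}^m(\psi(u_i)-\varepsilon_i)^2\le a+\eta,\qquad\int_0^1\psi^2\le b+\eta.\tag{5}$$

We first show that $\mathbf P(S_m)\to1$. Otherwise it stays away from one on an infinite set $I$. Apply Lemma 2 to $I$ and the given models, and take $x_i=\chi(u_i)$ and $f_\rho=0$. For $m\in I'$, with probability tending to one, the $u_i$ lie in different cells and some $f\in\mathcal F_m$ satisfies
$$\mathcal E_D(f)\le a+\eta/2,\qquad\|f\|^2\le b+\eta/2.$$
The function $\pi_Mf$ satisfies the same bounds.

Put one knot in each deleted cell, at its sample point if it has one. Each interval determined by these knots contains at most one component of the remainder. Hence a $\Lambda$-valued step function with these knots is within $\eta/(16M)+1/m$ of $\pi_Mf\circ\chi$, both at every $u_i$ and outside the deleted cells. Those cells have total length at most $2m^{-3}$. Thus (5) holds for large $m$, a contradiction.

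Now let $\rho_X$ be atomless and $f_\rho\in L^2(\rho_X)$. By Fubini's theorem, there is $\xi$ such that $\xi\cdot(x-x')\ne0$ almost surely for independent inputs $x,x'$. Then $\xi\cdot x$ has a continuous distribution function $\Phi$, and $u_i=\Phi(\xi\cdot x_i)$ is uniform.

On $S_m$, replace each knot $v\in(0,1)$ of $\psi$ by a point of $\Phi^{-1}(v)$, choosing $\xi\cdot x_i$ if $v=u_i$. This gives a step function $\tilde\psi$ that agrees with $\psi\circ\Phi$ at the sample and almost everywhere for the law of $\xi\cdot x$.

Fix a shallow net $g$ with $\|g-f_\rho\|\le\eta$. Since $\liminf_m n_{L_m,s}/P_m>1$, Lemma 6 applies to $g$ and $\tilde\psi$ for large $m$. For small $\omega$, the resulting $\Psi$ equals $\tilde\psi$ at the sample and, being bounded, is within $\eta$ of it in $L^2$. With probability tending to one, the network $f=g+\Psi(\xi\cdot x)$ therefore satisfies
$$\sqrt{\mathcal E_D(f)}\le\sqrt{a+\eta}+2\eta,\qquad\|f-f_\rho\|\le\sqrt{b+\eta}+2\eta.$$
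As $\eta$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 3.* For $v\in\{-1,1\}^m$, let $\operatorname{kn}(v)$ be the least size of a set $K$ that meets $\{i,i+1\}$ whenever $v_i\ne v_{i+1}$.

Scan from left to right, adding $i+1$ to $K$ whenever $i\notin K$ and $v_i\ne v_{i+1}$. The pairs causing additions are disjoint, so this procedure is optimal. Hence $\operatorname{kn}(v)\le\lfloor m/2\rfloor$, with equality for alternating signs. For uniform random signs, the distances between successive additions are independent, and each is one plus a geometric variable of mean two. Therefore
$$\operatorname{kn}(v)/m\to1/3\quad\text{in probability}.\tag{6}$$

Consider a model with $P$ parameters. Its label vectors at fixed inputs form a set of dimension at most $P$, so $C_1\le P$. Apply Lemma 1 to the sign of the model on the first coordinate axis, with $N=m$ and all $J_j=[0,1]$. Choosing one point in each $B_j$ gives $m$ inputs at which every realized sign pattern has $\operatorname{kn}(v)\le P$. Alternating signs give $C_2\le2P+1$, and (6) gives $C_3\le(3+o(1))P$.

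Conversely, take any $m$ distinct inputs and order them by a linear functional $\xi\cdot x$ that separates them. Real labels extend to a step function with $m$ knots that vanishes elsewhere. A sign pattern $v$ extends to a two-valued step function with $\operatorname{kn}(v)$ knots, placed at $\xi\cdot x_i$ for $i\in K$.

For fixed $\gamma>0$ and large $L$, Lemma 6 with small $\omega$ reproduces these values exactly whenever at most $(1-\gamma)n_{L,s}$ knots are needed. The three tasks need at most $m$, $m/2$ and $(1/3+o(1))m$ knots, respectively. Letting $\gamma\to0$ proves the three limits. ∎
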